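# Lipschitz approximation of the score for general forward drift and optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Error estimates for diffusion models often assume that the score of the forward process is close in $L^2$ to a Lipschitz vector field. De Bortoli, Elie, Kazeykina, Ren and Zhang make this assumption for a general Lipschitz forward drift, whose marginals need not be Gaussian convolutions and whose score need not be Lipschitz. We show that such a field always exists, and we determine how accurate it can be. For every $\beta$-Lipschitz drift on $\mathbb R^d$ and every initial law with finite second moment, some $L$-Lipschitz field has score matching error at most $Cd(\delta^{-1}+\beta^2T)/L$ on $[\delta,T]$. Both terms are optimal in high dimension, the second already for a single training point.

The upper bound rests on a dimension-free inequality for arbitrary densities: the squared distance from the score to the $(\lambda/h)$-Lipschitz fields is controlled by the Fisher information lost during time $h$ of heat flow. This holds for $\lambda>2$ and fails for $\lambda<2$. For reversible drifts, the dimension can be replaced by the relative Fisher information and entropy, as a consequence of a regularity theorem for Wasserstein gradient flows. Without reversibility this is false, even in equilibrium.

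## 1 Introduction

Score-based generative models (Song et al., 2021) run a diffusion forward from the data and produce samples by simulating its time reversal. The reversed dynamics involves the score $\nabla\log m_t$ of the forward marginals, which is replaced by a learned field $S_t$. Convergence proofs often ask two things of this field. It should be accurate in $L^2(m_t)$, and it should be Lipschitz, so that errors propagate in a controlled way.

De Bortoli et al. (2025) prove a weak error bound under these two requirements (their Assumption 3.2). Their continuous-time theorem is unusually general: the forward drift $b$ may be any Lipschitz field that contracts relative entropy, and need not be linear or a gradient. The two requirements, however, are supported only by a Hessian computation for the Ornstein–Uhlenbeck process, with a bound involving the diameter of the data. This leaves a question. *For a general Lipschitz drift, does an accurate Lipschitz score exist, and how does the best accuracy depend on the Lipschitz constant?*

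For a linear drift, $m_t$ is a Gaussian convolution, and Tweedie's formula expresses the Hessian of $\log m_t$ through a posterior covariance. No such formula is available for a nonlinear drift. The Fokker–Planck equation contains the merely bounded coefficient $\nabla\cdot b$, and the score can fail to be Lipschitz even for a stationary diffusion in the plane.

Our main result is that, in high dimension, the worst-case score matching error of the best $L$-Lipschitz field is

$$
\asymp\ \frac dL\Big(\frac1\delta+\beta^2T\Big),\qquad \beta=\operatorname{Lip}(b),
$$

with universal constants. The error per coordinate is thus bounded independently of the dimension, the number of data points and their diameter. The first term comes from the data. The second comes from the drift, which can keep producing laws whose scores are hard to approximate.

We first prove a static inequality that turns stability of a score under small noise into closeness to a Lipschitz field. An entropy computation then supplies this stability for every Lipschitz drift. Finally, we treat Wasserstein gradient flows, which gives a bound with no explicit dimension for reversible drifts.

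## 2 Background

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment. The forward diffusion is

$$
dX_t=b_t(X_t)\,dt+dW_t,\qquad m_t:=\operatorname{Law}(X_t).
$$

The initial law $m_0\in\mathcal P_2$ is arbitrary. In particular, it may be the empirical measure of a training set.

For $\mu\in\mathcal P_2$, write $H(\mu)=\int\mu\log\mu$, $s_\mu=\nabla\log\mu$ and $\mathcal I(\mu)=\|s_\mu\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The relative versions are $H(\cdot|\cdot)$ and $\mathcal I(\cdot|\cdot)$. For a random vector, $\|U\|^2=\mathbb E|U|^2$. The letter $Z$ denotes an independent standard Gaussian vector, and $P_r\mu=\mu*\mathcal N(0,rI_d)$.

Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz vector fields. For $0<\delta<T$, define

$$
e(\mu;L):=\inf_{S\in\mathrm{Lip}_L}\|s_\mu-S\|_\mu^2,\qquad \mathcal E(L):=\int_\delta^Te(m_t;L)\,dt,
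$$

with $e=\infty$ when $\mathcal I(\mu)=\infty$.

**Lemma 2.1.**

1. The infimum defining $e$ is attained, and $e(\cdot;L)$ is weakly lower semicontinuous on $\mathcal P_2$.
2. The quantity $e$ is translation invariant. If $\mu_R$ is the image of $\mu$ under $x\mapsto Rx$, then $e(\mu_R;L)=R^{-2}e(\mu;R^2L)$.
3. We have $e(\mu\otimes\nu;L)=e(\mu;L)+e(\nu;L)$.
4. The quantity $\mathcal E(L)$ is the infimum of the loss $\int_\delta^T\|s_{m_t}-S_t\|_{m_t}^2dt$ over measurable $S$ with $S_t\in\mathrm{Lip}_L$.

All lemmas are proved in the Appendix. We also use four standard facts. For the first three, see Ambrosio et al. (2008, Theorems 8.3.1 and 8.4.7, Sections 10.1 and 10.4).

**(F1)** If $\mathcal I(\mu)<\infty$ and $(X,Y)$ is a $W_2$-optimal coupling of $\mu,\nu\in\mathcal P_2$, then $H(\nu)\ge H(\mu)+\mathbb E\langle s_\mu(X),Y-X\rangle$.

**(F2)** Let a weakly continuous curve in $\mathcal P_2$ solve $\partial_t\mu_t+\nabla\cdot(u_t\mu_t)=0$ with $\int\|u_t\|^2_{\mu_t}dt<\infty$. Then $W_2(\mu_r,\mu_{r'})\le\int_r^{r'}\|u_t\|_{\mu_t}dt$. For $\nu\in\mathcal P_2$ and almost every $t$,

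$$
\tfrac{d}{dt}W_2^2(\nu,\mu_t)=2\,\mathbb E\langle u_t(Y_t),Y_t-X\rangle,
$$

where $(X,Y_t)$ is an optimal coupling of $\nu$ and $\mu_t$.

**(F3)** If in addition $\int\mathcal I(\mu_t)dt<\infty$, then $H(\mu_t)$ is absolutely continuous in $t$, with derivative $\int\langle s_{\mu_t},u_t\rangle d\mu_t$.

**(F4)** Let $\mathcal I(\mu)<\infty$, $X\sim\mu$ and $X'=X+\sqrt rZ$. The identities of Stam, Tweedie and de Bruijn read

$$
s_{P_r\mu}(X')=\mathbb E[s_\mu(X)\mid X']=\frac{\mathbb E[X\mid X']-X'}{r},\qquad H(\mu)-H(P_h\mu)=\frac12\int_0^h\mathcal I(P_r\mu)\,dr.
$$

In particular, $\mathcal I(P_r\mu)$ is nonincreasing in $r$. Tweedie's formula holds for every $\mu\in\mathcal P_2$, and differentiating it gives $\nabla s_{P_r\mu}\succeq-r^{-1}I_d$.

## 3 Main result

### 3.1 An inequality for arbitrary densities

**Theorem 3.1.** Let $\mu\in\mathcal P_2$ have finite Fisher information. For every $h>0$ and $\lambda>2$,

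$$
e\Big(\mu;\frac\lambda h\Big)\le\frac{25}{1-4/\lambda^2}\Big(\mathcal I(\mu)-\mathcal I(P_h\mu)\Big), \tag{1}
$$

and this bound is achieved by a smooth gradient field. If $\lambda<2$, the inequality holds with no constant independent of the dimension.

**Remark 3.2.** The measure $\mu$ is not assumed to be a Gaussian convolution or to satisfy any curvature condition. By (F4), with $X'=X+\sqrt hZ$,

$$
\mathcal I(\mu)-\mathcal I(P_h\mu)=\big\|s_\mu(X)-\mathbb E[s_\mu(X)\mid X']\big\|^2 .
$$

So (1) says that a score which can be predicted from a noisy observation is nearly Lipschitz. This is special to scores. If $s_\mu$ is replaced by the field $x\mapsto Kx$, with $\mu=\mathcal N(0,1)$ and $K\to\infty$, the ratio of the two quantities tends to $(1+h)/h$, which is unbounded.

### 3.2 General forward drift and optimal rate

**Assumption 3.3.** The drift $b$ is measurable, $t\mapsto b_t(0)$ is locally bounded, and each $b_t$ is $\beta$-Lipschitz.

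**Theorem 3.4 (Upper bound).** Under Assumption 3.3, for every $m_0\in\mathcal P_2$ and $L>0$,

$$
\mathcal E(L)\le\frac{267}{L}\Big(\mathcal I(m_\delta)+2\beta^2d\,(T-\delta)\Big)\le\frac{534\,d}{L}\Big(\frac1\delta+\beta^2T\Big).
$$

**Remark 3.5.** By Lemma 2.1(4), Assumption 3.2 of De Bortoli et al. (2025) can therefore be met for every Lipschitz drift, every training set and every $L$, with $\epsilon^2=535\,d(\delta^{-1}+\beta^2T)/L$. This is an approximation statement. It does not improve the stability constant $C_T$ of their theorem, which grows with $L$.

**Theorem 3.6 (Lower bound).** There are universal constants $c,C>0$ such that the following holds when $T\ge C\delta$.

(a) Let $L\ge1/\delta$ and $d\ge C(L\delta)^2$. For $b=0$ and a suitable empirical measure $m_0$ on $2^d$ points,
$$\mathcal E(L)\ge \frac{c\,d}{L\delta}.$$

(b) Let $\beta T\ge C$, $L\ge\beta$ and $d\ge C(L/\beta)^2$. For $X_0=0$ and a suitable time-independent $\beta$-Lipschitz drift,
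$$\mathcal E(L)\ge \frac{c\,d\,\beta^2T}{L}.$$

If $\beta T<C$, then $\beta^2T\le C^2/\delta$, and (a) already matches the upper bound. This gives the rate announced in the introduction.

**Corollary 3.7.** Let $T\ge C\delta$ and $L\ge\max(\beta,1/\delta)$. For all sufficiently large $d$, the supremum of $\mathcal E(L)$ over empirical measures and time-independent $\beta$-Lipschitz drifts lies between two universal multiples of $d(\delta^{-1}+\beta^2T)/L$.

## 4 Analog in the Wasserstein gradient flow setting

The rate $1/L$ does not depend on the presence of Brownian noise. Let $\mathcal F:\mathcal P_2\to[0,\infty]$, and let $(m_t)_{t\ge0}$ be a weakly continuous solution in $\mathcal P_2$ of $\partial_tm_t=\nabla\cdot(v_tm_t)$. Formally, $v_t$ is the intrinsic derivative $D_m\mathcal F(m_t,\cdot)$. Put $q_t=\|v_t\|_{m_t}^2$.

**Assumption 4.1.** We have $\mathcal F(m_0)<\infty$ and $\mathcal F(m_0)-\mathcal F(m_t)=\int_0^tq_r\,dr$. There is $\kappa\ge0$ such that, for almost every $t$ and every $\nu\in\mathcal P_2$, some optimal coupling $(X,Y)$ of $m_t$ and $\nu$ satisfies

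$$
\mathcal F(\nu)\ge\mathcal F(m_t)+\mathbb E\langle v_t(X),Y-X\rangle-\tfrac\kappa2W_2^2(m_t,\nu).
$$

These are the usual properties of the gradient flow of a $(-\kappa)$-displacement convex functional (Ambrosio et al., 2008, Chapter 11). Examples include the porous medium equation and McKean–Vlasov equations with convex potentials, when the energy is bounded below.

**Theorem 4.2.** Under Assumption 4.1, for every $L>0$,

$$
\int_0^\infty\inf_{S\in\mathrm{Lip}_L}\|v_t-S\|_{m_t}^2\,dt\le10\big(\mathcal F(m_0)-\mathcal F(m_{2/L})\big)+\frac{18\kappa}{L}\,\mathcal F(m_0).
$$

In the convex case, the error over the whole trajectory is at most ten times the energy dissipated before time $2/L$. The proof uses the following lemma, which says that an approximate Wasserstein midpoint has an approximately Lipschitz velocity.

**Lemma 4.3.** Let $X,U^-,U^+$ be square-integrable random vectors and let $\tau>0$. Let $\mu^-$ and $\mu^+$ be the laws of $X+\tau U^-$ and $X-\tau U^+$. Then some $S\in\mathrm{Lip}_{1/\tau}$ satisfies

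$$
\|U^--S(X)\|^2+\|U^+-S(X)\|^2\le2\|U^-\|^2+2\|U^+\|^2-\tau^{-2}W_2^2(\mu^-,\mu^+).
$$

*Proof of Theorem 4.2.* Define

$$
\bar q(t,h)=\frac1h\int_t^{t+h}q_r\,dr,\qquad g(t,h)=q_t-(1-\kappa h)\,\bar q(t,h).
$$

Let $(X,X-hU)$ be the optimal coupling of $m_t$ and $m_{t+h}$ given by Assumption 4.1. By (F2), $\|U\|^2\le\bar q$. The assumption then yields $\mathbb E\langle v_t(X),U\rangle\ge(1-\kappa h/2)\bar q$. Expanding $\|v_t(X)-U\|^2\ge0$, we obtain

$$
\|v_t(X)-U\|^2\le g(t,h),\qquad \bar q(t,h)-g(t,h)\le\frac{W_2^2(m_t,m_{t+h})}{h^2}\le\bar q(t,h). \tag{2}
$$

Let $\tau=1/L$ and $t>\tau$. Glue this coupling, for $h=\tau$, to an optimal coupling of $m_t$ and $m_{t-\tau}$. Lemma 4.3 and (2) give $S\in\mathrm{Lip}_L$ with

$$
\|U^+-S(X)\|^2\le4\bar q(t-\tau,2\tau)-\tau^{-2}W_2^2(m_{t-\tau},m_{t+\tau})\le4g(t-\tau,2\tau).
$$

Hence $\|v_t-S\|^2_{m_t}\le2g(t,\tau)+8g(t-\tau,2\tau)$ for almost every $t>\tau$. For $t\le\tau$, take $S=0$. By Fubini's theorem,

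$$
\int_{t_0}^\infty g(t,h)\,dt\le\int_{t_0}^{t_0+h}q_t\,dt+\kappa h\,\mathcal F(m_0).
$$

Adding the contributions gives at most $10\int_0^{2\tau}q_t\,dt+18\kappa\tau\mathcal F(m_0)$. ∎

The rate is optimal. Take $\mathcal F(m)=\int|x|\,dm$ on $\mathbb R$, $m_0$ uniform on $\{-1,1\}$, and $L\ge2$. The error at time $t<1$ is $(1-L(1-t))_+^2$. Its integral is $1/(3L)$, and the theorem gives $20/L$.

## 5 Discussion on reversibility

For reversible forward processes, the dimension in Theorem 3.4 can be replaced by the distance to equilibrium.

**Corollary 5.1.** Suppose that $b=\frac12\nabla\log m^*$ is $\beta$-Lipschitz, where $m^*$ is a probability density. For $L\ge4\beta$ and every $T$,

$$
\mathcal E(L)\le\frac CL\Big(\mathcal I(m_\delta|m^*)+\beta H(m_\delta|m^*)\Big),
$$

where $C$ is universal.

*Proof.* The curve $(m_{\delta+t})_t$ is the gradient flow of $\mathcal F=\frac12H(\cdot|m^*)$, with $\kappa=\beta$ and $v=\frac12s_m-b$. Moreover $q_t\le e^{2\beta t}q_0$, where $q_0=\frac14\mathcal I(m_\delta|m^*)$ (Ambrosio et al., 2008, Theorem 2.4.15 and Chapter 11). If $S\in\mathrm{Lip}_{L/4}$, then $2S+2b\in\mathrm{Lip}_L$. Apply Theorem 4.2 with $L/4$, and use $\int_0^{8/L}q_t\,dt\le8e^4q_0/L$. ∎

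The right side involves the same relative Fisher information as the discrete-time bound of De Bortoli et al. (2025). As in their bound, this quantity may itself grow with $d$. The next example shows that entropy contraction, which is their Assumption 3.1, cannot replace reversibility.

**Proposition 5.2.** In every even dimension there is a time-independent drift with a unique invariant measure $m^*$ and the following properties. Its Lipschitz constant and its exponential rate of entropy decay do not depend on $d$. For every $L$, we have $e(m^*;L)=c(L)\,d$ with $c(L)>0$.

Taking $m_0=m^*$ gives $\mathcal E(L)=c(L)(T-\delta)d$, although the right side of Corollary 5.1 vanishes.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\chi$ be a smooth, real, compactly supported cutoff equal to $1$ near $0$. Put

$$
f=f_1+if_2=\chi(z)\,z^2\log|z|^2,\qquad u=2f_1-|z|^2,\qquad m^*\propto e^u.
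$$

With $\nabla^\perp=(-\partial_2,\partial_1)$, define

$$
b=\tfrac12\nabla u+e^{-u}\nabla^\perp(e^uf_2)=-z+2\bar\partial f+f_2\nabla^\perp u .
$$

Near the origin, $\bar\partial f=z^2/\bar z$ is Lipschitz. The last term is compactly supported and has bounded gradient. Thus $b$ is Lipschitz.

The field $(b-\frac12\nabla u)m^*$ is divergence free, so $m^*$ is invariant, and it is unique by ellipticity. Since $f_1$ is bounded, $m^*$ satisfies a logarithmic Sobolev inequality by the Holley–Stroock principle. Together with $\frac d{dt}H(m_t|m^*)=-\frac12\mathcal I(m_t|m^*)$, this gives exponential entropy decay.

On the other hand, $\nabla^2u$ is unbounded near $0$. Since the infimum defining $e$ is attained, $e(m^*;L)>0$ for every $L$. Now take $d/2$ independent copies. The Lipschitz and logarithmic Sobolev constants are unchanged, and $e$ is additive. ∎

## 6 Related works

**Gaussian forward processes.** Regularity of the score has mostly been studied for Gaussian convolutions. Stéphanovitch (2026) obtains dimension-free Lipschitz estimates for perturbations of strongly log-concave data. For general data, Chen et al. (2026) use high-probability Jacobian bounds governed by an intrinsic dimension. Gao and Jiao (2026) prove sharp distribution-free bounds, and show that the normalized Jacobian can have norm of order $d$ with probability of order $d^{-1/2}$. These results concern the exact score and use the Gaussian structure of the marginal. Theorems 3.1, 3.4 and 4.2 require no such structure.

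**General drifts.** Classical estimates on logarithmic derivatives of transition densities (Sheu, 1991) need smooth coefficients and have dimension-dependent constants. Dimension-free Hessian bounds are known for reversible diffusions started from log-Lipschitz perturbations of equilibrium (Fathi et al., 2024; Conforti and Eichinger, 2025). Ambrosio et al. (2018) give dimension-free approximations of Sobolev functions by Lipschitz functions, under a curvature bound on the reference measure. No such bound is available for $m_t$. We know of no earlier estimate of $\mathcal E(L)$ with universal constants under Assumption 3.3 alone.

**Origins of the techniques.** The field in Theorem 3.1 comes from inverting the half-denoising map of Hyvärinen (2024) and Beyler and Bach (2025). It is a variant of the regularization of Lasry and Lions (1986), and Yukawa (2024) uses a related inversion to make shrinkage operators Lipschitz. Lemma 4.3 combines Minty's (1962) parametrization with a Fenchel–Young remainder, as in Carlier (2023). Lemma 8.1 uses the shift coupling of Wang (2014).

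The lower bounds exploit abrupt transitions in Gaussian estimation, known for good codes (Merhav et al., 2010) and binary linear models (Tanaka, 2002). Xun and Price (2026) use codebooks to obtain query lower bounds. The use of a gap in the distance between solutions to obstruct stable algorithms is the overlap gap method (Gamarnik, 2021).

## 7 Proof of Theorem 3.1

Write $\mu_r=P_r\mu$, $s_r=s_{\mu_r}$ and $\mathcal I_r=\mathcal I(\mu_r)$. Put

$$
\Delta=\mathcal I_0-\mathcal I_h,\qquad \bar{\mathcal I}_r=\frac1r\int_0^r\mathcal I_t\,dt.
$$

For $0<r\le h$, we have $\mathcal I_0-\Delta\le\bar{\mathcal I}_r\le\mathcal I_0$. Let $(X,Y_r)$ be an optimal coupling of $\mu$ and $\mu_r$, and set $U_r=2(X-Y_r)/r$.

**Step 1. The displacement is close to the initial score.** The heat flow has velocity $-s_r/2$, so (F2) gives $\|U_r\|^2\le\bar{\mathcal I}_r$. By (F1) and de Bruijn's identity, $\mathbb E\langle s_0(X),U_r\rangle\ge\bar{\mathcal I}_r$. Consequently,

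$$
\|s_0(X)-U_r\|^2\le\mathcal I_0-\bar{\mathcal I}_r\le\Delta,\qquad \|U_r\|^2\ge2\bar{\mathcal I}_r-\mathcal I_0\ge\mathcal I_0-2\Delta. \tag{3}
$$

**Step 2. For some $r$, it is also close to the final score.** By (F2),

$$
\frac d{dr}W_2^2(\mu,\mu_r)=\frac r2\,\mathbb E\langle s_r(Y_r),U_r\rangle
$$

for almost every $r$. Both $\|s_r(Y_r)\|^2$ and $\|U_r\|^2$ are at most $\mathcal I_0$. Hence, by (3),

$$
\int_0^hr\,\|s_r(Y_r)-U_r\|^2dr\le h^2\mathcal I_0-4W_2^2(\mu,\mu_h)=h^2\big(\mathcal I_0-\|U_h\|^2\big)\le2h^2\Delta.
$$

With $\theta=2/\lambda$, we can therefore choose $r\in[\theta h,h]$ such that

$$
\|s_r(Y_r)-U_r\|^2\le\frac{4\Delta}{1-\theta^2}. \tag{4}
$$

**Step 3. Construction of the field.** Let $\Psi(y)=y+\frac r2s_r(y)$. By (F4), $\nabla\Psi\succeq\frac12I_d$. Thus $\Psi$ is the gradient of a smooth strongly convex function, and its inverse is a smooth gradient field with $0\preceq\nabla\Psi^{-1}\preceq2I_d$. Define

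$$
S(x)=\frac2r\big(x-\Psi^{-1}(x)\big).
$$

This is a gradient field with Lipschitz constant at most $2/r\le\lambda/h$, and $S\circ\Psi=s_r$. Since $X=Y_r+\frac r2U_r$,

$$
|S(X)-s_r(Y_r)|\le\frac2r\,|X-\Psi(Y_r)|=|U_r-s_r(Y_r)|.
$$

Together with (3) and (4), this gives

$$
\|s_0-S\|_\mu\le\|s_0(X)-U_r\|+2\|U_r-s_r(Y_r)\|\le5\sqrt{\frac{\Delta}{1-\theta^2}},
$$

which proves (1).

**Step 4. Failure for $\lambda<2$.** Fix $p>0$. By Shannon's coding theorem for the Gaussian channel (Cover and Thomas, 2006, Chapter 9), there are sets of $N_d$ points in the ball of radius $\sqrt{pd}$ with two properties. First, $d^{-1}\log N_d\to\frac12\log(1+p)$. Second, a uniformly chosen point $V$ can be recovered from $V+Z$ with probability tending to one.

Let $\nu_r$ be the law of $V+\sqrt rZ$. Tweedie's formula and Fano's inequality give

$$
\mathcal I(\nu_1)=d-o(d),\qquad -H(\nu_1)=\tfrac d2\log\big(2\pi e(1+p)\big)+o(d).
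$$

For $r>1$, de Bruijn's identity and the Gaussian maximum entropy bound imply

$$
\frac{r-1}{2}\,\mathcal I(\nu_r)\le H(\nu_1)-H(\nu_r)\le\frac d2\log\frac{r+p}{1+p}+o(d).
$$

Thus $\mathcal I(\nu_r)\le d/(1+p)+o(d)$. Since $\mathbb E[Z\mid V+\sqrt rZ]=-\sqrt r\,s_{\nu_r}(V+\sqrt rZ)$, every field $S$ satisfies

$$
\|S(V+\sqrt rZ)+Z\|^2\ge d-r\,\mathcal I(\nu_r)\ge d\Big(1-\frac r{1+p}\Big)-o(d). \tag{5}
$$

Suppose that (1) holds for some $\lambda$ with a dimension-free constant. Apply it to $\mu=\nu_{1-h}$, with $h$ small, and put $\sigma=\sqrt{1-h}$. Both $\mathcal I(\mu)-\mathcal I(\nu_1)$ and

$$
\|s_\mu(V+\sigma Z)+Z/\sigma\|^2=d/\sigma^2-\mathcal I(\mu)
$$

are at most $d/\sigma^2-\mathcal I(\nu_1)=O(hd)+o(d)$. So, for large $d$, some $S\in\mathrm{Lip}_{\lambda/h}$ has $\|S(V+\sigma Z)+Z\|=O(\sqrt{hd})$. At $r=1+h^2$, the Lipschitz property gives

$$
\|S(V+\sqrt rZ)+Z\|\le O(\sqrt{hd})+\frac\lambda h(\sqrt r-\sigma)\sqrt d=\Big(\frac\lambda2+O(\sqrt h)\Big)\sqrt d.
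$$

Compare this with (5), and let $d\to\infty$, then $h\to0$, then $p\to\infty$. We obtain $\lambda\ge2$. ∎

## 8 Proof of Theorem 3.4

**Lemma 8.1.** Under Assumption 3.3, $\mathcal I(m_t)\le2d\,(t^{-1}+\beta^2t/3)$ for every $t>0$.

*Proof of Theorem 3.4.* Fix $h>0$ and define

$$
J_t=H(m_t)-H(P_hm_t),\qquad \Delta_t=\mathcal I(m_t)-\mathcal I(P_hm_t).
$$

By (F4), $0\le J_t\le\frac h2\mathcal I(m_t)$. Let $X'_t=X_t+\sqrt hZ$ and $\zeta_t=s_{m_t}(X_t)-s_{P_hm_t}(X'_t)$. Again by (F4),

$$
\mathbb E[\zeta_t\mid X'_t]=0,\qquad \mathbb E\langle s_{m_t}(X_t),\zeta_t\rangle=\|\zeta_t\|^2=\Delta_t. \tag{6}
$$

The curve $m_t$ solves the continuity equation with velocity $u_t=b_t-\frac12s_{m_t}$. Convolving that equation shows that $P_hm_t$ solves it with velocity $y\mapsto\mathbb E[u_t(X_t)\mid X'_t=y]$. By Lemma 8.1 and the linear growth of $b$, the $L^2$ norms of both velocities and both Fisher informations are bounded on $[\delta,T]$. We may therefore apply (F3) to both curves. Using (6),

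$$
\begin{aligned}
\frac{dJ_t}{dt}=\mathbb E\langle u_t(X_t),\zeta_t\rangle
&=-\frac12\Delta_t+\mathbb E\langle b_t(X_t)-b_t(X'_t),\zeta_t\rangle\\
&\le-\frac12\Delta_t+\beta\sqrt{hd\,\Delta_t}\ \le\ -\frac14\Delta_t+\beta^2hd.
\end{aligned}
$$

Integrating yields

$$
\int_\delta^T\Delta_t\,dt\le2h\,\mathcal I(m_\delta)+4\beta^2hd\,(T-\delta).
$$

Theorem 3.1, with $\lambda=4$ and $h=4/L$, gives $e(m_t;L)\le\frac{100}3\Delta_t$. This proves the first inequality. The second follows from Lemma 8.1. ∎

## 9 Proof of Theorem 3.6

Both parts use one family of hard distributions. The hardness persists under small perturbations, which allows a Lipschitz drift to recreate it repeatedly. We say that a law has Poincaré constant at most $K$ if $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$ for all smooth $f$.

**Lemma 9.1.** There is a universal $a\in(0,1)$ and, for every large $d$, an orthogonal projection $\Pi$ of $\mathbb R^d$ with the following property. Put $A=\Pi+a^2\Pi^\perp$, where $\Pi^\perp=I_d-\Pi$. Let $\xi$ be uniform on $\{-1,1\}^d$, and let $V$ be a random vector with

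$$
\|V-A\xi\|\le a^{13}\sqrt d
$$

whose law $\nu$ has Poincaré constant at most $K$. If $\ell\ge1$ and $d\ge C(K)\ell^2$, then

$$
\int_0^1e(P_r\nu;\ell)\,dr\ge\frac{a^{16}d}{2\ell}.
$$

*Proof of Theorem 3.6.* We start with two observations. If $m_{t_0}$ is the law of $RV$ and the drift vanishes on $[t_0,t_0+R^2]$, Lemma 2.1(2) gives

$$
\int_{t_0}^{t_0+R^2}e(m_t;L)\,dt=\int_0^1e(P_r\nu;R^2L)\,dr. \tag{7}
$$

Next, suppose that $X_0$ is deterministic and $b_t$ is smooth and Lipschitz, with $\nabla b_t\preceq\gamma_tI_d$. The stochastic flow from time $r$ to time $t$ is then $\exp(\int_r^t\gamma)$-Lipschitz. By the Clark–Ocone formula, $m_t$ has Poincaré constant at most

$$
\int_0^t\exp\Big(2\int_r^t\gamma_{r'}\,dr'\Big)dr. \tag{8}
$$

We also use the scalar diffusion with drift $\tanh$. Its transition density at time $t$ is the Gaussian one multiplied by $e^{-t/2}\cosh y/\cosh x$. It is therefore a mixture of $\mathcal N(x+t,t)$ and $\mathcal N(x-t,t)$.

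**Part (a).** Let $R=a^{-13}\sqrt\delta$, and let $m_0$ be the law of $RA\xi$. Then $m_\delta$ is the law of $RV$, with $V=A\xi+a^{13}Z$. In law,

$$
V=A(\xi+a^{13}Z_1)+a^{13}(I_d-A^2)^{1/2}Z_2,
$$

where $Z_1,Z_2$ are independent standard Gaussian vectors. Each coordinate of $\xi+a^{13}Z_1$ is a dilation of the $\tanh$ diffusion started at $0$, at time $a^{-26}$. By (8) and tensorization, $V$ has a universal Poincaré constant. Lemma 9.1 and (7) give the claim.

**Part (b), Step 1. A periodic drift.** By Brownian scaling and Lemma 2.1(2), we may take $\beta=2$. Let $R$ and $t_1$ be universal constants, to be chosen. Repeat the following cycle of four $1$-Lipschitz drifts.

| Phase | Drift | Duration |
|---|---|---|
| 1 | $-x$ | $t_1$ |
| 2 | $(\tanh x_i)_{i\le d}$ | $R$ |
| 3 | $-\Pi^\perp x$ | $t_3=2\log(1/a)$ |
| 4 | $0$ | $R^2$ |

Fix a cycle. Let $X^0$ be the solution restarted from $0$ at its beginning, with the same Brownian motion as $X$. At the end of phase 2, the coordinates of $X^0$ are independent and symmetric, so their sign vector $\xi$ is uniform. Since $R\xi$ is the nearest point of $\{-R,R\}^d$, the mixture formula gives $\|X^0-R\xi\|^2\le(R+1)d$.

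Phase 3 multiplies the state by $A$ and adds an independent centered Gaussian vector with covariance at most $t_3I_d$. At its end,

$$
\|X^0-RA\xi\|\le\sqrt{(R+1+t_3)d}\le\tfrac12a^{13}R\sqrt d,
$$

once $R$ is large enough. At the end of phase 4, it follows that $\|X^0\|\le3R\sqrt d$.

Choose $t_1$ so that $e^{R-t_1}=a^{13}/8$. From the end of phase 2 onward, $|X-X^0|$ is at most $a^{13}/8$ times its value at the start of the cycle. By induction, $\|X\|\le4R\sqrt d$ at the start of every cycle. Hence, at the end of every phase 3,

$$
\|X/R-A\xi\|\le a^{13}\sqrt d.
$$

In (8), we can take $\gamma=-1,1,0,0$ in the four phases. Its integral over a cycle is negative, so the Poincaré constant of $m_t$ is bounded by a universal constant. By Lemma 9.1 and (7), every complete cycle in $[\delta,T]$ contributes at least $cd/L$. There are at least $cT$ such cycles. After decreasing $c$, we have $\mathcal E(L)\ge cdT/L$.

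**Step 2. Removing the time dependence.** Extend the drift periodically to $t\in\mathbb R$. For $M\ge4$, let $\pi_M$ be the projection onto the ball of radius $M^{1/4}$. On $\mathbb R\times\mathbb R^d$, define

$$
B^M(\vartheta,x)=\Big(M,\ M^{1/4}\int_{\vartheta/M}^{\vartheta/M+M^{-1/4}}b_r(\pi_Mx)\,dr\Big).
$$

Since $|b_r(x)|\le|x|$, this field is $1$-Lipschitz in $x$ and $2M^{-1/2}$-Lipschitz in $\vartheta$. It is therefore $2$-Lipschitz.

The solution started at the origin is $(Mt+W^0_t,X^M_t)$, where $W^0$ is an independent Brownian motion. As $M\to\infty$, the second component of $B^M(Mt+W_t^0,X_t)$ converges to $b_t(X_t)$ outside the switching times. Dominated convergence and Grönwall's lemma give $X_t^M\to X_t$ almost surely. After a translation, the marginals thus converge weakly to $\mathcal N(0,t)\otimes m_t$.

By Lemma 2.1 and Fatou's lemma, the bound of Step 1 holds for $B^M$ with half the constant when $M$ is large. Replacing $d$ by $d-1$ completes the proof. ∎

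## 10 Conclusion

For every Lipschitz forward drift, the score has Lipschitz approximations with error $O(d(\delta^{-1}+\beta^2T)/L)$, and this rate is optimal in high dimension. For reversible drifts, the error is controlled by the distance to equilibrium. An irreversible drift can produce error proportional to $d$ from a single data point, or in its stationary state.

Three points remain open. We have not decided the endpoint $\lambda=2$ in Theorem 3.1. Our lower bounds cover Lipschitz constants up to order $\sqrt d$, in the natural units, and not larger ones. Finally, the drift in Theorem 3.6(b) is not ergodic. Under dimension-free entropy contraction, Proposition 5.2 shows that the factor $d$ is still needed, but it does not give the optimal dependence on $L$.

## A Appendix

### A.1 Proof of Lemma 2.1

For a Lipschitz field $S$ and $\mu\in\mathcal P_2$, integration by parts and the Riesz representation theorem give

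$$
\|s_\mu-S\|_\mu^2=\sup_{w\in C_c^\infty}\int\big(-2\nabla\cdot w-2\langle S,w\rangle-|w|^2\big)\,d\mu. \tag{9}
$$

Both sides are infinite when $\mathcal I(\mu)=\infty$.

Let $\mu_n\to\mu$ weakly, and let $S_n\in\mathrm{Lip}_L$ have bounded errors. Take $w=-\chi S_n(0)/|S_n(0)|$ in (9), where $\chi\ge0$ is a bump function with $\int\chi\,d\mu>0$. This shows that $S_n(0)$ is bounded. Along a subsequence, $S_n$ converges locally uniformly to some $S\in\mathrm{Lip}_L$. Passing to the limit in (9) for each $w$ proves lower semicontinuity. The case $\mu_n=\mu$ proves attainment.

Part 2 is a change of variables. In part 3, the product of two optimal fields gives the upper bound. For the lower bound, freeze one variable and note that the component of $S$ corresponding to the other variable is $L$-Lipschitz in it.

For part 4, choose a sequence $(S^j)$ that is dense in $\mathrm{Lip}_L$ for locally uniform convergence. By dominated convergence, it is also dense in $\mathrm{Lip}_L$ for the norm of $L^2(\mu)$, for every $\mu\in\mathcal P_2$. By (9), each function $t\mapsto\|s_{m_t}-S^j\|^2_{m_t}$ is measurable. At each time, select the first $j$ whose error is within a prescribed tolerance of the infimum. ∎

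### A.2 Proof of Lemma 4.3

Put $X^-=X+\tau U^-$ and $X^+=X-\tau U^+$. Kantorovich duality provides a proper lower semicontinuous convex function $\psi$ such that

$$
\mathbb E\big[\psi(X^-)+\psi^*(X^+)-\langle X^-,X^+\rangle\big]=\tfrac12\big(\tau^2\|U^-+U^+\|^2-W_2^2(\mu^-,\mu^+)\big). \tag{10}
$$

By Minty's theorem, for each $x$ there is a unique pair $(y,z)$ with $z\in\partial\psi(y)$ and $y+z=2x$. Set $S(x)=(y-z)/(2\tau)$. Monotonicity of $\partial\psi$ gives

$$
|(y-z)-(y'-z')|\le|(y+z)-(y'+z')|,
$$

so $S\in\mathrm{Lip}_{1/\tau}$.

At $x=X$, we have $y=X+\tau S(X)$ and $z=X-\tau S(X)$. Adding the subgradient inequalities for $\psi$ at $y$ and for $\psi^*$ at $z$ gives

$$
\psi(X^-)+\psi^*(X^+)-\langle X^-,X^+\rangle\ge-\langle X^--y,X^+-z\rangle=\tau^2\langle U^--S(X),U^+-S(X)\rangle.
$$

Twice the last inner product equals $|U^--S(X)|^2+|U^+-S(X)|^2-|U^--U^+|^2$. The claim follows from (10) and the parallelogram identity. ∎

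### A.3 Proof of Lemma 8.1

Fix a unit vector $v$ and $\eta>0$. On $[0,t]$, the process $X_r+\eta rv/t$ solves the forward equation driven by $W+\int_0^\cdot g_r\,dr$, where

$$
g_r=\frac{\eta v}{t}+b_r(X_r)-b_r\Big(X_r+\frac{\eta rv}{t}\Big),\qquad |g_r|\le\frac{\eta(1+\beta r)}{t}.
$$

Let $\Gamma=t^{-2}\int_0^t(1+\beta r)^2dr$. The corresponding Girsanov density $D$ satisfies $\|D-1\|^2\le e^{\eta^2\Gamma}-1$. For $f\in C_c^\infty$, we have $\mathbb Ef(X_t)=\mathbb E[Df(X_t+\eta v)]$. Therefore

$$
\big|\mathbb E[f(X_t+\eta v)-f(X_t)]\big|\le\|f(X_t+\eta v)\|\,\big(e^{\eta^2\Gamma}-1\big)^{1/2}.
$$

Dividing by $\eta$ and letting $\eta\to0$ gives $|\int\partial_vf\,dm_t|\le\sqrt\Gamma\,\|f\|_{m_t}$. Summing over an orthonormal basis, $\mathcal I(m_t)\le d\Gamma\le2d(t^{-1}+\beta^2t/3)$. ∎

### A.4 Proof of Lemma 9.1

Throughout, $a$ is a sufficiently small universal constant and $d$ is large. Let $\mathcal V_k$ be the set of vectors in $\{0,\pm2\}^d$ with $k$ nonzero entries, so that $|\mathcal V_k|\le(2ed/k)^k$.

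**Step 1. The projection.** Let $\Pi$ be a uniformly random projection of rank $\lceil ad\rceil$. For fixed $v\ne0$, the probability that $|\Pi v|^2\le\frac a4|v|^2$ is at most $e^{-0.3ad}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Since $a^2\log(2e/a^2)<0.3a$, a union bound lets us fix $\Pi$ such that

$$
|Av|\ge|\Pi v|\ge\sqrt{ak}\qquad\text{for all }v\in\mathcal V_k,\ k\le a^2d. \tag{11}
$$

We also have $a^2|v|\le|Av|\le|v|$ for every $v$.

Let $Z$ be independent of $(\xi,V)$, and put

$$
Y_\sigma=V+\sigma Z,\qquad M(\sigma)=d^{-1/2}\big\|V-\mathbb E[V\mid Y_\sigma]\big\|,\qquad \eta=a^4.
$$

The function $M$ is nondecreasing, and $M(\sigma)\le\sigma$.

**Step 2. We have $M(a)>\eta$.** Otherwise, $A^{-1}\mathbb E[V\mid Y_a]$ is within $2a^2\sqrt d$ of $\xi$ in $L^2$. Its signs then recover all but an expected fraction $4a^4$ of the coordinates of $\xi$. By Fano's inequality, the mutual information between $\xi$ and $Y_a$ is at least $d/2$.

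However, $\|\Pi V\|^2\le4d$ and $\|\Pi^\perp V\|^2\le4a^4d$. The Gaussian capacity bound, applied on the two subspaces, shows that this information is at most

$$
ad\log(1+4a^{-3})+2a^2d<d/2.
$$

This is a contradiction.

**Step 3. If $\sigma\le a$ and some $D\in\mathrm{Lip}_{2\ell}$ has $\|D(Y_\sigma)-V\|\le3\eta\sqrt d$, then $M(\sigma)\le\eta$.** Consider three events:

- $|D(Y_\sigma)-V|\le4\eta\sqrt d$;
- $|V-A\xi|\le a^6\sqrt d$;
- $|\langle Z,Av\rangle|\le a^{-1/4}\sqrt k\,|Av|$ for all $v\in\mathcal V_k$ and all $k>a^{10}d$.

Each fails with probability at most $a^{14}$. For the first, the Poincaré inequality for $(V,Z)$ bounds the variance of $|D(Y_\sigma)-V|$ by $(9K+4)\ell^2$, and Chebyshev's inequality applies because $d\ge C(K)\ell^2$. For the second, use Markov's inequality. For the third, a union bound gives

$$
\sum_{k>a^{10}d}2\,(2ea^{-10})^ke^{-k/(2\sqrt a)},
$$

which tends to zero as $d\to\infty$.

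Let $(\xi',V')$ be a conditionally independent copy of $(\xi,V)$ given $Y_\sigma$, and put $Z'=(Y_\sigma-V')/\sigma$. Then $(\xi',V',Z')$ has the same law as $(\xi,V,Z)$. With probability at least $1-6a^{14}$, all three events hold for both copies.

In that case, let $v=\xi-\xi'\in\mathcal V_k$. The first two events give $|Av|\le(8a^4+2a^6)\sqrt d$. Since $|Av|\ge2a^2\sqrt k$, this forces $k\le a^2d$.

Suppose that $k>a^{10}d$. Project the identity

$$
Av=\sigma(Z'-Z)+(V'-A\xi')-(V-A\xi)
$$

onto the direction of $Av$. By (11) and the last two events,

$$
\sqrt{ak}\le2a^{3/4}\sqrt k+2a^6\sqrt d\le(2a^{3/4}+2a)\sqrt k,
$$

which is false for small $a$. Hence $k\le a^{10}d$, and

$$
|V-V'|\le(2a^5+2a^6)\sqrt d\le\eta\sqrt d.
$$

On the exceptional event, use $|V-V'|\le a|Z-Z'|$ and $(\mathbb E|Z-Z'|^4)^{1/2}\le7d$. By the Cauchy–Schwarz inequality,

$$
2d\,M(\sigma)^2=\mathbb E|V-V'|^2\le\eta^2d+7a^2d\sqrt{6a^{14}}\le2\eta^2d.
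$$

**Step 4. Conclusion.** Let $\sigma_*=\sup\{\sigma:M(\sigma)\le\eta\}$. By Steps 1 and 2, $\eta\le\sigma_*\le a$. Take $\sigma\in(\sigma_*-\eta/(2\ell),\sigma_*)$, and suppose that some $S\in\mathrm{Lip}_\ell$ approximates the score of $P_{\sigma^2}\nu$ with squared error less than $\eta^2d$.

The map $D(y)=y+\sigma^2S(y)$ is $2\ell$-Lipschitz. By Tweedie's formula, $\|D(Y_\sigma)-V\|\le2\eta\sqrt d$. At $\sigma'=\min\{\sigma+\eta/(2\ell),a\}$, the Lipschitz property gives $\|D(Y_{\sigma'})-V\|\le3\eta\sqrt d$. Step 3 then yields $M(\sigma')\le\eta$, which contradicts either Step 2 or the definition of $\sigma_*$.

Thus $e(P_{\sigma^2}\nu;\ell)\ge\eta^2d$ throughout this interval. Its image under $\sigma\mapsto\sigma^2$ has length at least $\eta^2/(2\ell)$, and therefore

$$
\int_0^1e(P_r\nu;\ell)\,dr\ge\frac{\eta^4d}{2\ell}=\frac{a^{16}d}{2\ell}.\qquad\blacksquare
$$
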